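# Policy Space Identification through a Square-Root Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees of Metelli, Manneschi and Restelli for identifying, from demonstrations, which parameters of an exponential family policy an agent controls. We show that the square root of each likelihood ratio statistic differs from its noiseless value by at most a multiple of the norm of one score vector. This deterministic inequality and one Chernoff bound give their concentration, significance and power bounds conditionally on the observed states, with better constants. When the likelihood gap is also averaged over the states, their power bound is false without a further restriction, and we give a Gaussian counterexample. In that setting we prove the bound for all critical values up to a threshold of the best possible order in the dimension, and we prove a corrected bound for every critical value.

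## 1 Introduction

In Reinforcement Learning (Sutton and Barto 2018), what an agent can achieve depends on the policies it can represent. A supervisor who tunes the environment for that agent, as in a Configurable Markov Decision Process (Metelli, Mutti, and Restelli 2018), therefore needs to know which policy parameters the agent can change. Metelli, Manneschi, and Restelli (2019), henceforth MMR, infer this from demonstrations by running one Generalized Likelihood Ratio (GLR) test per parameter. Their main result, Theorem 4.2, bounds both error rates of this rule for linear policies in the exponential family. It rests on a concentration result, their Theorem 4.1.¹

The proof of MMR, which draws on Li, Lu, and Zhou (2017), passes from the score to the parameter error, and from there to the likelihood error. For the power, it repeats this chain in each restricted model and adds a deviation inequality for likelihood differences. We know of no other proof of these bounds.

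The wider theory of finite-sample likelihood ratios is well developed. The work closest to ours is that of Spokoiny (2012; 2022; 2025). He treats the empirical likelihood as a linear perturbation of its expectation and derives local expansions, including square-root versions of the theorem of Wilks (1938). We borrow both the perturbation viewpoint and the square-root scale. Liu and Harchaoui (2023) analyze goodness-of-fit tests under self-concordance, and Chardon, Pathak, and Zhivotovskiy (2026) bound logistic likelihood ratios without any regularity of the design.

In this paper, we replace the chain of MMR with one inequality. If $\lambda_i$ is the GLR statistic of parameter $i$ and $\widehat\Delta_i$ is its likelihood gap on the observed states, then

$$\Big|\sqrt{\lambda_i}-\sqrt{2\widehat\Delta_i}\Big|\le R\qquad\text{for all } i,$$

where $R$ is the rescaled norm of the score at the true parameter. A false selection and a missed parameter both force $R$ to be large, so one tail bound controls both. No estimator is localized, and no restricted estimator is analyzed.

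The statement of MMR needs one correction. With the states held fixed, we prove it in full. With the gap averaged over the states, as in their appendix, **the power bound is false for large critical values** $c$. In dimension $d$, we prove it whenever $c\le (d-1)^2/2000$, and we show that it can fail whenever $c\ge400(d-1)^2$. Their other claims need no restriction.

Section 2 fixes the notation and states the target bounds. Section 3 contains the short argument. Section 4 deals with the randomness of the states, and Section 5 concludes. All proofs are in Appendix A, and none uses a lemma of MMR.

¹ Numbering and statements refer to the 2019 arXiv version. We have not compared them with the 2022 journal version.

## 2 Preliminaries

This section introduces the model, the rule and the bounds to be proved. All norms are Euclidean.

**Exponential Family Policies.** For $\theta\in\mathbb R^d$, let

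$$\pi_\theta(a|s)=h(a)\exp\{\theta^Tt(s,a)-A(\theta,s)\}.$$

Write $\bar t(s,a,\theta)$ for $t(s,a)$ minus its mean under $\pi_\theta(\cdot|s)$, and $\mathcal F(\theta,s)=\nabla_\theta^2A(\theta,s)$ for its covariance. We observe $n$ i.i.d. pairs $(s_j,a_j)$, where $s_j$ follows the discounted state distribution of $\pi_{\theta^*}$ and $a_j\sim\pi_{\theta^*}(\cdot|s_j)$. Let $\lambda_{\min}$ and $\widehat\lambda_{\min}$ be the infima over $\theta$ of the smallest eigenvalues of $\mathbb E_s\mathcal F(\theta,s)$ and $\frac1n\sum_j\mathcal F(\theta,s_j)$, respectively. We make the two assumptions of MMR throughout.

**Assumption 1** (Identifiability). $\lambda_{\min}>0$.

**Assumption 2** (Subgaussianity). For all $\theta$, $s$ and $u\in\mathbb R^d$,

$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\exp\{u^T\bar t(s,a,\theta)\}\le\exp\{\sigma^2\|u\|^2/2\}.$$

Expanding at $u=0$ gives $\mathcal F(\theta,s)\preceq\sigma^2I$. Hence $\widehat\lambda_{\min}\le\sigma^2$, and the constant $\nu=\min\{1,\lambda_{\min}/\sigma^2\}$ of MMR equals $\lambda_{\min}/\sigma^2$.

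**Likelihoods and Gaps.** Let $\widehat\ell(\theta)=-\frac1n\sum_j\log\pi_\theta(a_j|s_j)$, with expectation $\ell$ and minimizer $\widehat\theta$.² Define

$$k(\theta,s)=\mathrm{KL}\big(\pi_{\theta^*}(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big)=A(\theta,s)-A(\theta^*,s)-(\theta-\theta^*)^T\nabla A(\theta^*,s).$$

Set $\widehat K(\theta)=\frac1n\sum_jk(\theta,s_j)$ and $K(\theta)=\mathbb E_sk(\theta,s)=\ell(\theta)-\ell(\theta^*)$. The function $k(\cdot,s)$ and its gradient vanish at $\theta^*$, and its Hessian is $\mathcal F(\cdot,s)$. This Hessian is bounded, so we may differentiate under the expectation. Taylor's formula gives

$$k(\theta,s)\le\tfrac{\sigma^2}2\|\theta-\theta^*\|^2,\qquad K(\theta)\ge\tfrac{\lambda_{\min}}2\|\theta-\theta^*\|^2,\qquad \widehat K(\theta)\ge\tfrac{\widehat\lambda_{\min}}2\|\theta-\theta^*\|^2.\tag{1}$$

With $\Theta_i=\{\theta:\theta_i=0\}$, the *conditional gap* is $\widehat\Delta_i=\inf_{\Theta_i}\widehat K$ and the *population gap* is $\Delta_i=\inf_{\Theta_i}K$. Both equal $\inf_{\Theta_i}\mathbb E[\widehat\ell(\theta)-\widehat\ell(\theta^*)]$. The expectation is over the actions alone for the first, and over states and actions for the second.

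**Identification Rule.** For a critical value $c\ge0$, the rule returns

$$\widehat I_c=\{i:\lambda_i>c\},\qquad\lambda_i=2\Big(\inf_{\Theta_i}\widehat\ell-\inf_{\mathbb R^d}\widehat\ell\Big).$$

The target is $I^*=\{i:\theta^*_i\ne0\}$, of size $d^*$. The error rates are

$$\alpha=\frac1{d-d^*}\sum_{i\notin I^*}\Pr(\lambda_i>c),\qquad\beta=\frac1{d^*}\sum_{i\in I^*}\Pr(\lambda_i\le c).$$

Both are defined only if $1\le d^*<d$, so we take $d\ge2$. Remark A.1 covers $d=1$.

Theorem 4.2 of MMR assumes that every gap with $i\in I^*$ is at least $c$, and that the event

$$\mathcal E=\big\{\widehat\lambda_{\min}\ge\lambda_{\min}/(2\sqrt2)\big\}$$

holds. This event depends only on the states. The conclusions are

$$\alpha\le2d\exp\Big\{-\frac{n\nu^2c}{16d^2}\Big\},\tag{2}$$

$$\beta\le\frac{2d-1}{d^*}\sum_{i\in I^*}e^{-n\rho(\Delta_i)},\qquad\text{where }\ \rho(\Delta)=\frac{\nu^2(\Delta-c)}{16(d-1)^2},\tag{3}$$

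$$\Pr(\widehat I_c\ne I^*)\le(d-d^*)\alpha+d^*\beta.\tag{4}$$

² The factor $1/n$ follows the appendix of MMR. Their main text omits it, but (2) is then false. For a Gaussian policy with a constant feature, the unnormalized null statistic is $\chi^2_1$ for every $n$.

## 3 Policy Space Identification with Fixed States

In this section, probabilities are conditional on a sequence of states with $\widehat\lambda_{\min}>0$. Define

$$g=\frac1n\sum_{j=1}^n\bar t(s_j,a_j,\theta^*),\qquad R=\frac{\|g\|}{\sqrt{\widehat\lambda_{\min}}}.$$

Substituting the form of the policy into $\widehat\ell$ gives

$$\widehat\ell(\theta)-\widehat\ell(\theta^*)=\widehat K(\theta)-g^T(\theta-\theta^*).\tag{5}$$

The actions thus add only a linear term to a strongly convex function. The first lemma measures the effect of this term, and the second bounds its size.

**Lemma 3.1** (Square-root inequality). *For every $\theta\in\mathbb R^d$,*

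$$\Big|\sqrt{2\big(\widehat\ell(\theta)-\widehat\ell(\widehat\theta)\big)}-\sqrt{2\widehat K(\theta)}\Big|\le R.$$

*In particular, $\big|\sqrt{\lambda_i}-\sqrt{2\widehat\Delta_i}\big|\le R$ for every $i$.*

For Gaussian policies this follows from the triangle inequality. In general it is an elementary fact about strong convexity, and we claim no priority for it.

**Lemma 3.2.** *For every $x\ge0$,*

$$\Pr(R^2\ge x)\le3\exp\Big\{-\frac{2n\widehat\lambda_{\min}x}{3d\sigma^2}\Big\}.$$

*On $\mathcal E$, the right-hand side is at most $3\exp\{-n\nu x/(3\sqrt2\,d)\}$.*

**Concentration Result.** Evaluating Lemma 3.1 at $\theta^*$ and at $\widehat\theta$ yields the following.

**Theorem 3.1.** *Let $\delta\in(0,1]$ and $L=\log(2d/\delta)$. With probability at least $1-\delta$, simultaneously,*

$$\|\widehat\theta-\theta^*\|\le\frac\sigma{\widehat\lambda_{\min}}\sqrt{\frac{2dL}n},\qquad\ell(\widehat\theta)-\ell(\theta^*)\le\frac{d\sigma^4L}{\widehat\lambda_{\min}^2n},\qquad\widehat\ell(\theta^*)-\widehat\ell(\widehat\theta)\le\frac{d\sigma^2L}{\widehat\lambda_{\min}n}.$$

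This contains Theorem 4.1 of MMR. Their first bound is the same, and their other two are both $d^2\sigma^4L/(\widehat\lambda_{\min}^2n)$, which is larger by a factor of at least $d$. Here $\ell$ is the population likelihood, and the guarantee survives averaging over the states.

**Identification Rule Analysis.** The second form of Lemma 3.1 handles both types of error.

**Theorem 3.2.** *Fix states in $\mathcal E$. Then*

$$\alpha\le3\exp\Big\{-\frac{n\nu c}{3\sqrt2\,d}\Big\}.$$

*If $\widehat\Delta_i\ge c$ for all $i\in I^*$, then also*

$$\beta\le\frac3{d^*}\sum_{i\in I^*}\exp\Big\{-\frac{n\nu(\widehat\Delta_i-c)}{3\sqrt2\,d}\Big\}.$$

*Consequently, (2), (3) and (4) hold with the conditional gaps in place of $\Delta_i$.*

The exponents are of order $\nu/d$, whereas those in (2) and (3) are of order $\nu^2/d^2$.

## 4 Policy Space Identification with Random States

We now average over the states and use the population gaps. The hypothesis $\mathcal E$ is then random, so $\Pr(B)$ in $\alpha$, $\beta$ and (4) stands for $\Pr(B\cap\mathcal E)$. Unrestricted probabilities exceed these by at most $\Pr(\mathcal E^c)$.

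Bound (3) cannot hold in general, even when $\mathcal E$ is certain.

**Proposition 4.1.** *Let $d\ge2$, $\nu\in(0,1/2]$ and $c\ge400$. There are a two-state MDP and an optimal Gaussian linear policy such that:*

- *Assumptions 1 and 2 hold, with $\lambda_{\min}/\sigma^2=\nu$;*
- *$\mathcal E$ always holds, $I^*=\{1\}$ and $\Delta_1=10c/9$;*
- *$\beta\ge\frac12(1-\nu)^n$ for every $n\ge1$.*

In this example, $\rho(\Delta_1)=\nu^2c/(144(d-1)^2)$. If $\nu=1/2$ and $c\ge400(d-1)^2$, this exceeds $\log2$, so (3) fails for all large $n$. For $d=2$, $\nu=1/2$ and $c=4000$, it fails already at $n=1$: it asserts $\beta<0.003$, while $\beta\ge1/4$.

The faulty step is Theorem A.2 of MMR. It applies Assumption 2 to $\bar t(s,a,\bar\theta)$, although $a$ is drawn from $\pi_{\theta^*}$ and not from $\pi_{\bar\theta}$. The conditional mean of this vector varies with $s$, and $\sigma$ alone does not control that variation. The next lemma supplies the missing control.

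**Lemma 4.1.** *For $i\in I^*$,*

$$\Pr\big(\{\widehat\Delta_i<\tfrac56\Delta_i\}\cap\mathcal E\big)\le2e^{-n\nu/150}.$$

**Theorem 4.1.** *Bounds (2) and (4) hold for every $c$. Suppose that $\Delta_i\ge c$ for all $i\in I^*$.*

*(i) If $c\le(d-1)^2/2000$, then (3) holds, even with $3$ in place of $2d-1$.*

*(ii) For every $c$,*

$$\beta\le\frac3{d^*}\sum_{i\in I^*}\exp\Big\{-n\min\Big(\rho(\Delta_i),\frac\nu{300}\Big)\Big\}.$$

By Proposition 4.1, only the numerical constants in these two restrictions can be improved. In (i), $1/2000$ cannot be replaced by $400$. In (ii), $\nu/300$ cannot be replaced by $2\nu$, since $1-\nu>e^{-2\nu}$ for $\nu\in(0,1/2]$.

Part (i) places no upper limit on the gaps. In our normalization, the Wilks calibration used in the experiments of MMR is $c=\chi^2_{1,1-\delta/d}/n$. It satisfies (i) as soon as $n\ge2000\,\chi^2_{1,1-\delta/d}/(d-1)^2$.

## 5 Discussion and Conclusions

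Given the states, the concentration, significance and power bounds of MMR all follow from one deterministic inequality and one tail bound. Passing to population gaps takes one more lemma and requires a restriction on the power bound. Since Lemma 3.1 is uniform in $\theta$, it applies equally to tests that set several parameters to zero at once.

We inherit one limitation from the original statement. The curvature $\lambda_{\min}$ is an infimum over all of $\mathbb R^d$. For Boltzmann policies with bounded features it is zero, because $\nabla K$ is bounded. Informative bounds for those policies need a local notion of curvature, such as the one used by Liu and Harchaoui (2023).

## A Proofs and Derivations

Appendix A.1 is the whole argument for fixed states. Appendices A.2 and A.3 concern only the population gaps.

### A.1 Results with Fixed States

**Proof of Lemma 3.1.** Let $f_1,f_2$ be $\widehat K$ and $\widehat\ell$, in either order. By (5), both are $\widehat\lambda_{\min}$-strongly convex, and $f_2-f_1$ has constant gradient $v=\pm g$. Let $x_1,x_2$ be their minimizers, and set $e_j=2(f_j-\min f_j)$.

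Strong convexity gives $e_1(\theta)\ge\widehat\lambda_{\min}\|\theta-x_1\|^2$. Hence $|v^T(\theta-x_1)|\le R\sqrt{e_1(\theta)}$ for all $\theta$, and

$$\begin{aligned}e_2(\theta)&=e_1(\theta)+2v^T(\theta-x_1)-2v^T(x_2-x_1)-e_1(x_2)\\&\le e_1(\theta)+2R\sqrt{e_1(\theta)}+\Big[2R\sqrt{e_1(x_2)}-e_1(x_2)\Big]\\&\le\Big(\sqrt{e_1(\theta)}+R\Big)^2,\end{aligned}$$

because the bracket is at most $R^2$. Since $\min\widehat K=0$, the two orders give the first claim. Taking infima over $\Theta_i$ gives the second. ∎

**Proof of Lemma 3.2.** We linearize the square with a Gaussian vector, as in Hsu, Kakade, and Zhang (2012). The actions are independent given the states, so Assumption 2 yields $\mathbb Ee^{u^Tg}\le e^{\sigma^2\|u\|^2/(2n)}$. Let $\xi\sim\mathcal N(0,I_d)$ be independent of the data, and let $\tau=4/(3d)<1$. Then

$$\mathbb Ee^{\tau n\|g\|^2/(2\sigma^2)}=\mathbb Ee^{\sqrt{\tau n}\,\xi^Tg/\sigma}\le\mathbb Ee^{\tau\|\xi\|^2/2}=(1-\tau)^{-d/2}\le\frac1{1-\tau d/2}=3.$$

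The last inequality is Bernoulli's. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1.** By Lemma 3.2, $R^2\le2d\sigma^2L/(n\widehat\lambda_{\min})$ except with probability $3(\delta/2d)^{4/3}\le\delta$. Lemma 3.1 at $\theta^*$ and at $\widehat\theta$ gives

$$\widehat\ell(\theta^*)-\widehat\ell(\widehat\theta)\le R^2/2,\qquad\widehat K(\widehat\theta)\le R^2/2.$$

By (1), it follows that $\|\widehat\theta-\theta^*\|^2\le R^2/\widehat\lambda_{\min}$ and $K(\widehat\theta)\le\sigma^2R^2/(2\widehat\lambda_{\min})$. Substitute the bound on $R^2$. ∎

**Proof of Theorem 3.2.** If $i\notin I^*$, then $\widehat\Delta_i=0$. By Lemma 3.1, $\lambda_i>c$ implies $R^2>c$.

If $i\in I^*$ and $\lambda_i\le c$, the same lemma gives

$$2\widehat\Delta_i\le(\sqrt c+R)^2\le2c+2R^2,$$

so $R^2\ge\widehat\Delta_i-c$. Lemma 3.2 now yields both bounds.

They imply (2) and (3), because $\nu\le1$, $3\le2d-1$ and

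$$3\sqrt2\,d\le8d\le16(d-1)^2.\tag{6}$$

Finally, (4) is the union bound over the $d$ tests. ∎

**Remark A.1.** For $d=1$, bound (3) is undefined. The scalar Chernoff bound $\Pr(R^2\ge x)\le2\exp\{-n\widehat\lambda_{\min}x/(2\sigma^2)\}$ replaces Lemma 3.2, and the same proofs give Theorem 3.1 and (2).

### A.2 Results with Random States

We use Bernstein's inequality for vectors. If $X_1,\dots,X_n$ are i.i.d. centered vectors in a Euclidean space with $\|X_j\|\le b$ and $\mathbb E\|X_j\|^2\le v$, then for every $r>0$,

$$\Pr\Big(\Big\|\frac1n\sum_jX_j\Big\|\ge r\Big)\le2\exp\Big\{-\frac{nr^2}{2v+2br/3}\Big\}.\tag{7}$$

This is Theorem 3.4 of Pinelis (1994), combined with $(1+u)\log(1+u)-u\ge u^2/(2+2u/3)$ for $u\ge0$.

In the next two proofs, fix $i\in I^*$ and write $\Delta=\Delta_i>0$ and $\widehat\Delta=\widehat\Delta_i$.

**Proof of Lemma 4.1.** Like MMR, we work at the minimizer $w$ of $K$ on $\Theta_i$. Let $\nabla'$ denote the gradient with coordinate $i$ removed, so that $\nabla'K(w)=0$.

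Set $y(s)=k(w,s)/\Delta$. Then $\mathbb Ey=1$, and (1) gives $0\le y\le1/\nu$. Moreover,

$$0\le k\big(w-\nabla k(w,s)/\sigma^2,\,s\big)\le k(w,s)-\frac{\|\nabla k(w,s)\|^2}{2\sigma^2}.$$

This is the usual self-bounding property of smooth nonnegative functions (see Srebro, Sridharan, and Tewari 2010). Therefore the centered vector

$$X(s)=\Big(y(s)-1,\ \frac{\nabla'k(w,s)}{\sqrt{2\lambda_{\min}\Delta}}\Big)$$

satisfies $\|X\|^2\le(y-1)^2+y/\nu$. It follows that $\|X\|^2\le2/\nu^2$ and $\mathbb E\|X\|^2\le2/\nu$.

Write $(U,V)=\frac1n\sum_jX(s_j)$, with $U$ scalar. Apply (7) with $r=1/6$. Since $36(4+\sqrt2/9)<150$, we have $U^2+\|V\|^2\le1/36$ except with probability $2e^{-n\nu/150}$. In that case,

$$2\sqrt2\,\|V\|^2\le3\big(\tfrac16+|U|\big)\big(\tfrac16-|U|\big)\le\tfrac16-|U|.$$

If $\mathcal E$ also holds, strong convexity of $\widehat K$ on $\Theta_i$ gives

$$\widehat\Delta\ge\widehat K(w)-\frac{\|\nabla'\widehat K(w)\|^2}{2\widehat\lambda_{\min}}\ge\Delta\big(1+U-2\sqrt2\,\|V\|^2\big)\ge\tfrac56\Delta.\qquad∎$$

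**Proof of Theorem 4.1.** Averaging the bound on $\alpha$ in Theorem 3.2 over the states in $\mathcal E$ gives (2), and (4) is again a union bound.

Let $p=\Pr(\{\lambda_i\le c\}\cap\mathcal E)$. By (6), $\rho(\Delta)\le\nu^2(\Delta-c)/(8d)$.

*Part (ii).* If $\lambda_i\le c$ and $\widehat\Delta\ge\frac56\Delta$, then Lemma 3.1 and the Cauchy–Schwarz inequality give

$$\tfrac53\Delta\le(\sqrt c+R)^2\le\tfrac53c+\tfrac52R^2.$$

Thus $R^2\ge\frac23(\Delta-c)$. Put $z=\exp\{-n\min(\rho(\Delta),\nu/300)\}$. Since $\frac2{9\sqrt2}\ge\frac54\cdot\frac18$, Lemmas 3.2 and 4.1 yield

$$p\le3e^{-5n\rho(\Delta)/4}+2e^{-n\nu/150}\le3z^{5/4}+2z^2.$$

For $z\le1/3$, the right-hand side is at most $(3^{3/4}+2/3)z<3z$. For $z>1/3$, the bound $p\le3z$ is trivial.

*Part (i).* If $\nu\Delta\le100c$, then $\rho(\Delta)\le100\nu c/(16(d-1)^2)\le\nu/320$, and part (ii) gives $p\le3e^{-n\rho(\Delta)}$.

Suppose instead that $c<\nu\Delta/100$. Let $D$ be the distance from $\theta^*$ to $\Theta_i$. By (1), $\widehat\Delta\ge\widehat\lambda_{\min}D^2/2$ and $\Delta\le\sigma^2D^2/2$. Hence $2\widehat\Delta\ge\nu\Delta/\sqrt2$ on $\mathcal E$. By Lemma 3.1, $\lambda_i\le c$ then forces

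$$R^2\ge\big(2^{-1/4}-\tfrac1{10}\big)^2\nu\Delta\ge0.54\,\nu\Delta.$$

Since $0.54/(3\sqrt2)>1/8$, Lemma 3.2 gives $p\le3e^{-n\nu^2\Delta/(8d)}\le3e^{-n\rho(\Delta)}$.

Averaging over $i\in I^*$ proves both parts. ∎

### A.3 Construction of the Counterexample

**Proof of Proposition 4.1.** Take two states with a positive scalar feature $\phi$, where $\phi^2=1/\nu$ in one state and $\phi^2=2/5$ in the other. Initially and after every action, draw the first state with probability $q=3\nu/(5-2\nu)\le\nu$. Then $\mathbb E\phi^2=1$. Let

$$\pi_\theta(\cdot|s)=\mathcal N(\phi(s)\theta,I_d),\qquad\theta^*=\big(\sqrt{20c/9},0,\dots,0\big).$$

The reward $-\|a-\phi(s)\theta^*\|^2$ makes $\pi_{\theta^*}$ optimal in this class.

Here $t(s,a)=\phi(s)a$ and $\mathcal F(\theta,s)=\phi(s)^2I$. Thus Assumption 2 holds with $\sigma^2=1/\nu$, and $\lambda_{\min}=1$. Every sample satisfies $\widehat\lambda_{\min}\ge2/5>1/(2\sqrt2)$. Also $K(\theta)=\|\theta-\theta^*\|^2/2$, so $\Delta_1=10c/9$.

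With probability $(1-q)^n\ge(1-\nu)^n$, all sampled states have $\phi^2=2/5$. Given this event, $\lambda_1$ is the square of the first coordinate of the mean action:

$$\lambda_1=\big(\sqrt{8c/9}+Z/\sqrt n\big)^2,\qquad Z\sim\mathcal N(0,1).$$

For $c\ge400$ we have $\sqrt c-\sqrt{8c/9}>1$, so $|Z|\le1$ implies $\lambda_1\le c$. Since $\Pr(|Z|\le1)>1/2$, we obtain $\beta\ge\frac12(1-\nu)^n$. ∎
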